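# A short proof of strong convergence of a shrinking projection method for quasi-ϕ-nonexpansive mappings and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Qin, Cho and Kang for finitely many closed quasi-ϕ-nonexpansive mappings and a monotone equilibrium problem with a common solution. One averaged three-point identity replaces both the uniform convexity inequality in the dual space and the resolvent estimates. The proof works in every reflexive, strictly convex Banach space with the Kadec–Klee property and a Fréchet differentiable norm, and under a weaker condition on the weights.

*MSC:* 47H09; 47J25

*Keywords:* Quasi-ϕ-nonexpansive mapping; Shrinking projection method; Three-point identity; Equilibrium problem

## 1. Introduction and preliminaries

Throughout, $E$ is a real Banach space, $E^*$ is its dual, and $J$ is the normalized duality mapping,
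$$Jx=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}.$$
Strong and weak convergence are written $\to$ and $\rightharpoonup$. The *Kadec–Klee property* means that $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ together imply $x_n\to x$. Our standing hypothesis is:

**(H)** $E$ is reflexive and strictly convex, has the Kadec–Klee property, and its norm is Fréchet differentiable away from $0$.

Uniformly smooth spaces are reflexive and have Fréchet differentiable norms. Under (H), $J$ is a single-valued bijection of $E$ onto $E^*$, and $\|\cdot\|^2$ is strictly convex with Fréchet derivative $2J$. See [1] for these textbook facts.

Following Alber [2], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad x,y\in E.$$
The definition gives $\phi(x,x)=0$, the bound
$$\phi(x,y)\ge(\|x\|-\|y\|)^2, \tag{1.1}$$
and, on expanding both sides, the three-point identity (cf. [3])
$$\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle. \tag{1.2}$$
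Fréchet differentiability of $\|\cdot\|^2$ at $p$ says that
$$\phi(p+h,p)=o(\|h\|)\quad\text{as }h\to0. \tag{1.3}$$
The function $\phi(\cdot,x)$ is continuous, strictly convex and coercive. Hence it is weakly lower semicontinuous and has exactly one minimizer on each nonempty closed convex set $D$. This minimizer is the *generalized projection* $\Pi_Dx$.

Let $C\subset E$ be nonempty, closed and convex, and write $F(T)$ for the set of fixed points of $T:C\to C$. We call $T$ *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$. We call it *quasi-ϕ-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(w,Tx)\le\phi(w,x)$ whenever $w\in F(T)$ and $x\in C$.

The equilibrium problem for $f:C\times C\to\mathbb R$ has the solution set
$$EP(f)=\{p\in C:f(p,y)\ge0\text{ for all }y\in C\}.$$
We impose the usual conditions [4], for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
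- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

The shrinking projection method was introduced in Hilbert spaces by Takahashi, Takeuchi and Kubota [5]. In 2010, Qin, Cho and Kang [6, Theorem 2.1] established the following Banach space result.

**Theorem QCK.** *Let $E$ be uniformly smooth and strictly convex, with the Kadec–Klee property, and let $C\subset E$ be nonempty, closed and convex. Let $f$ satisfy* (A1)–(A4), *let $T_1,\dots,T_N:C\to C$ be closed and quasi-ϕ-nonexpansive, and suppose that $\mathcal F=\bigcap_{i=1}^NF(T_i)\cap EP(f)\neq\emptyset$. Given $x_0\in E$, set*
$$\begin{cases}
C_1=C,\qquad x_1=\Pi_{C_1}x_0,\\
y_n=J^{-1}\Big(\alpha_{n,0}Jx_n+\sum_{i=1}^N\alpha_{n,i}JT_ix_n\Big),\\
u_n\in C\ \text{ with }\ f(u_n,y)+\dfrac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases} \tag{1.4}$$
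*Suppose that $r_n\ge a>0$, $\alpha_{n,i}\in(0,1)$, $\sum_{i=0}^N\alpha_{n,i}=1$, and $\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le N$. Then $x_n\to\Pi_{\mathcal F}x_0$.*

Short arguments are known when each mapping supplies its own cutting half-space. Kimura and Takahashi [7] treated such a scheme for relatively nonexpansive mappings in spaces satisfying (H). They first show that the iterates converge to the projection onto $\bigcap_nC_n$, and we borrow this idea. In finite dimensions, Bauschke, Chen and Wang [8, Theorem 4.3] gave a brief proof of a result that contains the following.

**Theorem BCW.** *Let $g$ be a strictly convex differentiable function on a Euclidean space $X$, with $\operatorname{dom}g^*$ open, and let $D_g$ be its Bregman distance. Let $T:X\to X$ be closed, with $F(T)\ne\emptyset$ and $D_g(w,Tx)\le D_g(w,x)$ for $w\in F(T)$, $x\in X$. Starting from $x_0\in C_0=X$, let $x_{n+1}$ be the Bregman projection of $x_0$ onto $C_{n+1}=\{z\in C_n:D_g(z,Tx_n)\le D_g(z,x_n)\}$. Then $x_n$ converges to the Bregman projection of $x_0$ onto $F(T)$.*

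The additional difficulty in (1.4) is that the cut involves only $u_n$. The individual points $T_ix_n$ must be recovered through a resolvent and a dual average. In [6] this is done with resolvent estimates, Xu's inequality [9] in the uniformly convex space $E^*$, and repeated weak compactness arguments. Later treatments of related schemes, such as those of Eslamian [10] and Uba [11], also use resolvent estimates and a modulus of uniform convexity on the dual side.

**Question 1.1.** Can the resolvent and the average in (1.4) be handled in one step, without a modulus of convexity?

In this paper we show that they can. We apply (1.2) with $u_n$ as the middle point and average over $i$. The cross terms add up to the pairing that occurs in the definition of $u_n$, so their sum has a known sign. The resulting inequality (2.1) gives the inclusion $\mathcal F\subset C_n$ and also controls $y_n$ and every $T_ix_n$. The averaging resembles the familiar variance decomposition for Bregman distances [12], except that we center it at $u_n$ instead of at the mean $y_n$.

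We use the following lemmas, all under (H). They are known in substance, and we prove them in full. The first is a form of the convergence theorem for projections in [13,14].

**Lemma 1.2.** *Let $D_1\supset D_2\supset\cdots$ be closed convex subsets of $E$ with intersection $D\neq\emptyset$. Let $x\in E$ and $p=\Pi_Dx$. If $z_n\in D_n$ and $\limsup_n\phi(z_n,x)\le\phi(p,x)$, then $z_n\to p$.*

**Proof.** By (1.1), $\{z_n\}$ is bounded, so each subsequence has a further subsequence $z_{n_k}\rightharpoonup q$. The sets $D_n$ are nested and weakly closed, so $q\in D$. Therefore
$$\phi(p,x)\le\phi(q,x)\le\liminf_k\phi(z_{n_k},x)\le\limsup_k\phi(z_{n_k},x)\le\phi(p,x).$$
Thus $q=p$ and $\phi(z_{n_k},x)\to\phi(p,x)$. Since $\langle z_{n_k},Jx\rangle\to\langle p,Jx\rangle$, we get $\|z_{n_k}\|\to\|p\|$. The Kadec–Klee property gives $z_{n_k}\to p$, and hence the whole sequence converges to $p$. □

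The next proof uses Šmulian's classical argument; see [15].

**Lemma 1.3.** *If $a_n\to p$ and $\phi(a_n,b_n)\to0$, then $Jb_n\to Jp$ and $b_n\to p$. In particular (take $b_n=a_n$), $J$ is norm-to-norm continuous, and so $\phi$ is continuous.*

**Proof.** By (1.1), $\{b_n\}$ is bounded. Hence
$$\phi(p,b_n)=\phi(a_n,b_n)+\|p\|^2-\|a_n\|^2+2\langle a_n-p,Jb_n\rangle\to0.$$
Since $\phi(p+h,b_n)\ge0$, identity (1.2) gives
$$2\langle h,Jb_n-Jp\rangle\le\phi(p+h,p)+\phi(p,b_n).$$
Taking the supremum over $\|h\|\le t$ and then letting $n\to\infty$, we find
$$2\limsup_n\|Jb_n-Jp\|\le t^{-1}\sup_{\|h\|\le t}\phi(p+h,p).$$
By (1.3), the right side tends to $0$ as $t\downarrow0$. So $Jb_n\to Jp$, and
$$\phi(b_n,p)=2\langle b_n-p,Jb_n-Jp\rangle-\phi(p,b_n)\to0.$$
Lemma 1.2 with $D_n=E$ and $x=p$ yields $b_n\to p$. □

**Lemma 1.4** (Minty's argument; cf. [4]). *Let $f$ satisfy* (A1)–(A4) *and let $p\in C$. If $f(y,p)\le0$ for all $y\in C$, then $p\in EP(f)$.*

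**Proof.** For $y\in C$ and $0<t<1$, the point $v=ty+(1-t)p$ satisfies
$$0=f(v,v)\le tf(v,y)+(1-t)f(v,p)\le tf(v,y).$$
Divide by $t$, let $t\downarrow0$, and use (A3). □

The last lemma plays no part in the convergence argument. It only guarantees that the point $u_n$ in (1.4) exists, which [6] quotes from Blum and Oettli [4]. We include a proof, by the minimax method familiar from monotone operator theory [16], to keep the paper self-contained.

**Lemma 1.5.** *Let $f$ satisfy* (A1)–(A4), *and let $r>0$ and $x\in E$. There is exactly one $u\in C$ such that $f(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$.*

**Proof.** The bifunction $g(v,y)=2rf(v,y)+\phi(y,x)-\phi(v,x)$ satisfies (A1)–(A4). For $v\in C$, the set $K_v=\{y\in C:g(v,y)\le0\}$ is closed and convex. It is bounded, because $f(v,\cdot)$ has a continuous affine minorant by (A4), while $\phi(\cdot,x)$ grows quadratically. So $K_v$ is weakly compact.

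Given $v_1,\dots,v_m\in C$, let $A=(g(v_j,v_k))_{j,k}$. By (A2), $\mu^{\mathsf T}A\mu\le0$ for every probability vector $\mu$. Von Neumann's minimax theorem for matrices, with $\lambda,\mu$ ranging over probability vectors, gives
$$\min_\lambda\max_\mu\mu^{\mathsf T}A\lambda=\max_\mu\min_\lambda\mu^{\mathsf T}A\lambda\le0.$$
Thus $A\lambda\le0$ entrywise for some $\lambda$, and convexity puts $\sum_k\lambda_kv_k$ in every $K_{v_j}$. By compactness, some $u$ belongs to all the sets $K_v$. Lemma 1.4 shows that $u\in EP(g)$.

For $y\in C$ and $y_t=u+t(y-u)$ with $0<t<1$, conditions (A1), (A4) and identity (1.2) give
$$0\le g(u,y_t)\le2rtf(u,y)+2t\langle y-u,Ju-Jx\rangle+\phi(y_t,u).$$
Dividing by $2rt$ and letting $t\downarrow0$ proves the required inequality, by (1.3).

If $u'$ is another solution, test each inequality at the other solution and add. By (A2), $\phi(u,u')+\phi(u',u)=2\langle u-u',Ju-Ju'\rangle\le0$. Hence $u=\Pi_Eu'=u'$. □

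## 2. Main results

**Theorem 2.1.** *Let $E$ satisfy* (H), *let $C\subset E$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$ satisfy* (A1)–(A4). *Let $T_1,\dots,T_N:C\to C$ be closed and quasi-ϕ-nonexpansive, with $\mathcal F=\bigcap_{i=1}^NF(T_i)\cap EP(f)\ne\emptyset$. Suppose that $r_n\ge a>0$, $\alpha_{n,i}\in[0,1]$, $\sum_{i=0}^N\alpha_{n,i}=1$, and*
$$\limsup_{n\to\infty}\alpha_{n,i}>0\qquad(1\le i\le N).$$
*Then $\mathcal F$ is closed and convex, and for every $x_0\in E$ the sequence $\{x_n\}$ in* (1.4) *is well defined and converges strongly to $\Pi_{\mathcal F}x_0$.*

**Proof.** Let $T_0$ be the identity on $C$, so that $Jy_n=\sum_{i=0}^N\alpha_{n,i}JT_ix_n$.

*First we prove the basic inequality.* Suppose that $x_n\in C$ has been constructed. Then $y_n$ is defined, and so is $u_n$ by Lemma 1.5. Put
$$d_n=\sum_{i=0}^N\alpha_{n,i}\,\phi(u_n,T_ix_n)\ge0.$$
Let $w\in\mathcal F$. Since $f(u_n,w)\le-f(w,u_n)\le0$, the definition of $u_n$ gives $\langle w-u_n,Ju_n-Jy_n\rangle\ge0$. Applying (1.2) to the points $w,u_n,T_ix_n$ and averaging over $i$, we obtain
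$$\begin{aligned}
\phi(w,x_n)&\ge\sum_{i=0}^N\alpha_{n,i}\,\phi(w,T_ix_n)\\
&=\phi(w,u_n)+d_n+2\langle w-u_n,Ju_n-Jy_n\rangle\\
&\ge\phi(w,u_n)+d_n.
\end{aligned} \tag{2.1}$$
The function $z\mapsto\phi(z,u_n)-\phi(z,x_n)$ is continuous and affine, and by (2.1) it is nonpositive on $\mathcal F$. By induction, every $C_n$ is closed and convex and contains $\mathcal F$. In particular, the iteration is well defined.

*Next we find the limit.* Let $D=\bigcap_nC_n\supset\mathcal F$ and $p=\Pi_Dx_0$. Since $p\in C_n$, we have $\phi(x_n,x_0)\le\phi(p,x_0)$, so $x_n\to p$ by Lemma 1.2. Since $p\in C_{n+1}$, we have $\phi(p,u_n)\le\phi(p,x_n)\to0$, so $u_n\to p$ and $Ju_n\to Jp$ by Lemma 1.3. For any fixed $w\in\mathcal F$, inequality (2.1) and the continuity of $\phi$ now give
$$0\le d_n\le\phi(w,x_n)-\phi(w,u_n)\to0. \tag{2.2}$$

*Now we show that $p\in\mathcal F$.* Fix $i\ge1$ and take a subsequence along which $\alpha_{n,i}$ is bounded away from $0$. Along it, $\phi(u_n,T_ix_n)\le d_n/\alpha_{n,i}\to0$, so $T_ix_n\to p$ by Lemma 1.3. As $T_i$ is closed, $T_ip=p$.

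Convexity of $\|\cdot\|^2$ on $E^*$ gives $\phi(u_n,y_n)\le d_n$, so $Jy_n\to Jp$ by (2.2) and Lemma 1.3. For $y\in C$, condition (A2) and the definition of $u_n$ yield
$$f(y,u_n)\le-f(u_n,y)\le a^{-1}\|y-u_n\|\,\|Ju_n-Jy_n\|\to0.$$
Hence $f(y,p)\le0$ by (A4), and $p\in EP(f)$ by Lemma 1.4.

*Finally we identify $p$.* It is the unique minimizer of $\phi(\cdot,x_0)$ on $D$, and $p\in\mathcal F\subset D$. So it is also the unique minimizer on $\mathcal F$. This holds for every starting point. If $x_0$ lies in the closed convex hull of $\mathcal F$, then $x_0\in D$, and so $x_0=p\in\mathcal F$. Thus $\mathcal F$ is closed and convex, and $p=\Pi_{\mathcal F}x_0$ for every $x_0\in E$. □

**Corollary 2.2.** *Theorem QCK holds.*

**Proof.** Its hypotheses on $E$ imply (H). Its hypotheses on the weights give $\limsup_n\alpha_{n,i}\ge\liminf_n\alpha_{n,0}\alpha_{n,i}>0$ for $1\le i\le N$. So Theorem 2.1 applies. □

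**Remark 2.3.** The proof above simplifies that of [6] in the following respects.

(a) The computation (2.1) replaces the three estimates (2.1), (2.8) and (2.18) of [6]. It needs neither Xu's inequality [6, Lemmas 1.8 and 1.9] nor the resolvent inequalities in [6, Lemma 1.7(b)]. Counterparts of both are also used in [10,11].

(b) The Kadec–Klee property enters only through Lemma 1.2, and no weak limits are taken in $E^*$. The proof in [6] invokes this property four times in $E$ and three times in $E^*$, and also uses uniform continuity of $J$ on bounded sets.

(c) The generalized projection is used only as a minimizer, so [6, Lemmas 1.4 and 1.5] are not needed. Closedness and convexity of $\mathcal F$ follow from the convergence argument, so [6, Lemma 1.6] is not needed either.

Because Theorem 2.1 allows zero weights, the mappings may also be used one at a time, for instance cyclically. Such recurrent controls appear in [11] for a different scheme.

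**Corollary 2.4.** *Let $E$, $C$, $f$, $T_1,\dots,T_N$, $\mathcal F$ and $\{r_n\}$ be as in Theorem 2.1. Let $\{i_n\}\subset\{1,\dots,N\}$ take each of these values infinitely often. Then, for every $x_0\in E$, the sequence generated by* (1.4) *with $y_n=T_{i_n}x_n$ converges strongly to $\Pi_{\mathcal F}x_0$.*

**Proof.** In Theorem 2.1, take $\alpha_{n,i_n}=1$ and all other weights equal to $0$. □
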